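# The Price of Shuffling Once in Nonsmooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of an average of $n$ convex Lipschitz functions when the data are shuffled once and then read $K$ times in that order, with one subgradient per visit. Sampling with replacement has error $O((nK)^{-1/2})$, while the best known bound for a single shuffle and $K\le n$ is $O((nK)^{-1/4})$. We give a deterministic primal-dual algorithm with error $O(n^{-1/4}K^{-3/4}+(nK)^{-1/2})$. We also prove lower bounds for all randomized first-order algorithms, which show that *$\Theta(n)$ passes are necessary and sufficient* to match sampling with replacement. If the oracle may make arbitrarily small errors that depend on the past, our rate is minimax optimal for every $K\ge n^{1/5}$.

## 1 Introduction

Stochastic subgradient methods are a standard tool for empirical risk minimization. Their classical analysis draws a fresh random example at every step. Implementations often shuffle the training set once, store it, and read it sequentially in every epoch, because random access to a large data set is expensive.

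For smooth losses, the effect of this shortcut has been studied in detail. Much less is known for losses that are only convex and Lipschitz. With $n$ examples and $nK$ steps, sampling with replacement has error $O((nK)^{-1/2})$, which is optimal [12]. Shamir [15] showed that one shuffled pass matches this rate for losses of linear predictors. For general losses, Koren, Livni, Mansour and Sherman [5] proved that $K\le n$ passes of single-shuffle SGD have error $O(n^{-1/4}K^{-1/4})$. They also proved a lower bound of $\Omega(n^{-1/4}K^{-3/4})$ for SGD with a constant step size. Liu and Zhou [8] obtained $\tilde O(\min\{(nK)^{-1/4},K^{-1/2}\})$ for the last iterate. They list the gap between a single shuffle and sampling with replacement as an open problem, together with lower complexity bounds for nonsmooth shuffling methods.

These results do not tell us whether the gap is a weakness of SGD or a cost that every algorithm must pay. We show that part of it can be removed and part of it cannot. A different algorithm improves the factor $K^{-1/4}$ to $K^{-3/4}$, and so reaches the statistical accuracy $n^{-1/2}$ in $O(n^{1/3})$ passes instead of $O(n)$. On the other hand, every algorithm loses a polynomial factor in $n/K$ against sampling with replacement.

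The main difficulty is that no fresh randomness remains after the first pass, so the iterates may depend on the whole permutation. Our algorithm learns multipliers for the constraint that all functions are queried at the same point on average. Its guarantee holds pathwise, and the shuffle enters only through one *fixed* list of vectors, the subgradients at a regularized optimum. The multipliers are learned in the geometry of the square root of the cycle Laplacian, where a shuffled list has small norm.

We make three contributions.

1. We give an algorithm with error $O(n^{-1/4}K^{-3/4}+(nK)^{-1/2})$, with no logarithmic or dimension-dependent factors.
2. For the standard exact oracle, we prove that every algorithm has error $\Omega(n^{-3/8}K^{-5/8})$. Hence matching sampling with replacement takes $\Theta(n)$ passes.
3. For oracles with arbitrarily small adaptive errors, we prove that our rate is optimal whenever $K\ge n^{1/5}$.

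### 1.1 Other Related Work

Incremental subgradient methods with an arbitrary order were analyzed by Nedić and Bertsekas [11]. For shuffling with smooth losses, see [7, 9, 10, 14].

Several ingredients of our upper bound have precedents. Agrawal and Devanur [1] analyze online-learned dual variables under a random permutation by applying concentration only to the vectors of a fixed optimal solution. Mishchenko, Khaled and Richtárik [9] use the gradients at the optimum similarly for smooth losses. We use this device in Lemma 5. Dualizing a consensus constraint while taking subgradient steps is standard in decentralized optimization [6]. Our two-step update has the form of optimistic mirror descent [13], and our restarts follow Hazan and Kale [4].

Our lower bounds use chains whose odd and even links belong to different functions, as in [2, 17], and a random rotation, as in [17]. The idea of making the iterates record the examples seen so far appears in [5, 16], where it is used against SGD specifically.

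### 1.2 Organization

Section 2 defines the problem and states the results, and Section 3 collects two facts about circulant matrices. Section 4 analyzes the basic method for a fixed order. Section 5 uses the shuffle to prove the upper bound. Section 6 proves the lower bounds.

## 2 Problem definition and main results

**Definition 1** [Single-Shuffle Convex Minimization]. Let $X$ be a closed convex subset of the Euclidean unit ball of $\mathbb R^d$ with $0\in X$. Let $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ be convex and $1$-Lipschitz, where $n\ge2$, and let $F=\frac1n\sum_i f_i$. One uniformly random permutation $\pi$ of $[n]$ is drawn. There are $T=nK$ steps. Step $t$ has *position* $j(t)\in[n]$, with $j(t)\equiv t \pmod n$, and *index* $i_t=\pi(j(t))$. At step $t$ the algorithm sees $i_t$ and queries $f_{i_t}$ at one point $w_t\in X$. At the end it outputs $\hat x\in X$. Its *error* is $\mathbb E F(\hat x)-\min_X F$.

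For Lipschitz constant $G$ and radius $R$, all error bounds are multiplied by $GR$.

### 2.1 Oracle Models

The oracle answers step $t$ with an affine function that lies below $f_{i_t}$, has slope $g_t$ with $\|g_t\|\le1$, and is within $\delta$ of $f_{i_t}$ at $w_t$. Thus
$$f_{i_t}(y)\ge f_{i_t}(w_t)+\langle g_t,y-w_t\rangle-\delta\qquad\text{for all }y. \tag{1}$$

An *exact* oracle has $\delta=0$, and its answer is a fixed function of $(i_t,w_t)$. This is the usual oracle that returns a value and a subgradient.

A *$\delta$-adaptive* oracle may base its answer on all indices and queries up to step $t$, but not on future ones. It is a nonsmooth form of the inexact oracle of [3]. Every exact oracle is $\delta$-adaptive.

### 2.2 Main Results

All hidden constants are universal.

**Theorem 1.** *There is a deterministic algorithm whose error, for every $\delta$-adaptive oracle with $0\le\delta\le1/T$, is*
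$$O\Big(\min\{n^{-1/3},\,n^{-1/4}K^{-3/4}\}+(nK)^{-1/2}\Big).$$

The lower bounds allow randomization and unlimited memory and computation. In both, $X$ is the unit ball in a sufficiently high dimension.

**Theorem 2.** *For every $n$, $K$ and algorithm, there is an instance with an exact oracle on which the error is*
$$\Omega\big(n^{-3/8}K^{-5/8}+(nK)^{-1/2}\big).$$

**Theorem 3.** *For every $n$, $K$, $\delta>0$ and algorithm, there is an instance with a $\delta$-adaptive oracle on which the error is*
$$\Omega\Big(\min\{(nK)^{-1/3},\,n^{-1/4}K^{-3/4}\}+(nK)^{-1/2}\Big).$$

The first term in Theorem 2 equals $(n/K)^{1/8}(nK)^{-1/2}$. The minimum in Theorem 3 is its second term when $K\ge n^{1/5}$. This gives the following.

**Corollary 1.**

(a) *With an exact oracle, $\Theta(n)$ passes are necessary and sufficient for error $O((nK)^{-1/2})$.*

(b) *With $\delta$-adaptive oracles, $0<\delta\le1/T$, the minimax error for $K\ge n^{1/5}$ is $\Theta(n^{-1/4}K^{-3/4}+(nK)^{-1/2})$. Error $n^{-1/2}$ takes $\Theta(n^{1/3})$ passes.*

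Some gaps remain. For exact oracles and $K\le n$, we locate the loss against sampling with replacement only between $(n/K)^{1/8}$ and $(n/K)^{1/4}$. For adaptive oracles, the bounds differ when $1\ll K\ll n^{1/5}$. The hard instances have at least exponential dimension, as in [5]. We also do not determine the rate of plain single-shuffle SGD.

## 3 Preliminaries

### 3.1 Circulant matrices

For $1\le k\le n-1$ let $s_k=2\sin(\pi k/n)$, where $\pi$ is the usual constant. We use the standard facts
$$H:=\frac1n\sum_k\frac1{s_k}\le\ln n,\qquad \sum_k\frac1{s_k^2}=\frac{n^2-1}{12}.$$
Given positive numbers $\mu_k=\mu_{n-k}$, let $M$ be the real symmetric circulant $n\times n$ matrix with eigenvalue $0$ on the constant vector and $\mu_k$ on the $k$-th Fourier vector. Let $M^+$ be its pseudoinverse.

For a list of vectors $Y=(Y_1,\dots,Y_n)$, write $\|Y\|_M^2=\sum_{j,l}M_{jl}\langle Y_j,Y_l\rangle$. If $\sum_j\xi_j=0$, the Fenchel–Young inequality gives
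$$\sum_j\langle\xi_j,Y_j\rangle-\tfrac12\|Y\|_M^2\le\tfrac12\|\xi\|_{M^+}^2. \tag{2}$$

**Lemma 1.** *Let $\alpha_j=\frac12M_{jj}+\sum_{l>j}M_{lj}$. Then $\sum_j\alpha_j=0$ and*
$$\alpha^\top M^+\alpha=A(M):=\frac1n\sum_k\frac{\mu_k}{s_k^2}.$$

*Proof.* By symmetry, $\sum_j\alpha_j=\frac12\mathbf 1^\top M\mathbf 1=0$. Write $M_{lj}=m(l-j)$, where $m$ is even, has period $n$, and sums to zero over a period. Then $\alpha_j=\frac12m(0)+\sum_{r=1}^{n-j}m(r)$. With $\alpha_0:=\alpha_n$, this gives $\alpha_{j-1}-\alpha_j=m(j-1)=M_{j1}$ for all $j\in[n]$. Taking unitary Fourier transforms, $s_k|\hat\alpha_k|=\mu_k/\sqrt n$. Now sum $|\hat\alpha_k|^2/\mu_k$ over $k$. ∎

### 3.2 Sampling without replacement

**Lemma 2.** *Let $\zeta_1,\dots,\zeta_n$ be fixed vectors with sum zero and $\sigma^2:=\frac1n\sum_i\|\zeta_i\|^2\le1$. Let $\xi_j=\zeta_{\pi(j)}$. Then $\mathbb E\|\xi\|_{M^+}^2\le2\sum_k1/\mu_k$.*

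*Proof.* The expectation of $\langle\xi_j,\xi_l\rangle$ is $\sigma^2$ if $j=l$ and $-\sigma^2/(n-1)$ otherwise. Since $M^+\mathbf 1=0$, we get $\mathbb E\|\xi\|^2_{M^+}=\sigma^2\frac n{n-1}\operatorname{tr}M^+$. ∎

## 4 A fixed order

We begin with the part of the analysis that does not use the shuffle. A subgradient method controls $\sum_tf_{i_t}(w_t)$. If all functions were queried at the same point on average, convexity would turn this into a bound on $F$ at that point. We therefore keep the sum $Y_j$ of the iterates at each position, and use $MY$ as a multiplier for the constraint $Y_1=\dots=Y_n$.

**Algorithm 1** (Primal-dual passes). The inputs are a start $x_0\in X$, a number of passes $L$, a step size $\eta>0$, a matrix $M$ as in Section 3.1, and $\lambda\in[0,1]$.

Set $z_0=x_0$ and $Y_1=\dots=Y_n=0$. For $t=1,\dots,nL$, with $j=j(t)$:

1. Let $v_t=\sum_lM_{jl}Y_l$ and
$$\psi_t(x)=\langle v_t,x\rangle+\frac{M_{jj}}4\|x-x_0\|^2+\frac1{2\eta}\|x-z_{t-1}\|^2.$$
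2. Query $w_t=\arg\min_{x\in X}\psi_t(x)$, and set $q_t=g_t+\lambda w_t$.
3. Set $z_t=\arg\min_{x\in X}\{\psi_t(x)+\langle q_t,x\rangle\}$, and add $z_t-x_0$ to $Y_j$.

Return $\bar w=\frac1{nL}\sum_tw_t$.

The algorithm stores $O(n)$ vectors. Each step takes two projections onto $X$ and $O(nd)$ arithmetic operations.

**Lemma 3.** *In every execution of Algorithm 1, for all $y\in X$ and all lists $\xi$ with $\sum_j\xi_j=0$ and $\|\xi_j\|\le2$,*
$$\sum_{t=1}^{nL}\langle q_t-\xi_{j(t)},w_t-y\rangle\le\Big(\frac1{2\eta}+A(M)\Big)\|y-x_0\|^2+\|\xi\|_{M^+}^2+8\eta nL.$$

*Proof.* The only property of $q_t$ that we use is $\|q_t\|\le2$, so we may translate and assume $x_0=0$. Let
$$\theta_t=v_t+\tfrac12M_{j(t)j(t)}z_t=\sum_{s<t}M_{j(t)j(s)}z_s+\tfrac12M_{j(t)j(t)}z_t.$$
The optimality of $z_t$ gives
$$\langle q_t+\theta_t,z_t-y\rangle\le\frac1\eta\langle z_{t-1}-z_t,z_t-y\rangle\le\frac{\|z_{t-1}-y\|^2-\|z_t-y\|^2}{2\eta}.$$
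Let $Y$ be the final table. Then
$$\sum_t\langle\theta_t,z_t\rangle=\tfrac12\|Y\|_M^2,\qquad \sum_t\theta_t=\sum_j\alpha_jY_j.$$
The first identity follows from the symmetry of $M$. For the second, $z_s$ receives the coefficient $\alpha_{j(s)}$ from its own pass. From each later pass it receives a full column sum of $M$, which is zero.

We also have $\sum_t\langle\xi_{j(t)},z_t-y\rangle=\sum_j\langle\xi_j,Y_j\rangle$. Therefore
$$\sum_t\langle q_t-\xi_{j(t)},z_t-y\rangle\le\frac{\|y\|^2}{2\eta}+\sum_j\langle\alpha_jy-\xi_j,Y_j\rangle-\tfrac12\|Y\|_M^2.$$
By (2) and Lemma 1, the last two terms together are at most
$$\tfrac12\|\alpha y-\xi\|^2_{M^+}\le A(M)\|y\|^2+\|\xi\|_{M^+}^2.$$
Finally, $\psi_t$ is $1/\eta$-strongly convex, so $\|w_t-z_t\|\le\eta\|q_t\|\le2\eta$. Replacing $z_t$ by $w_t$ costs at most $8\eta$ per step. ∎

Our first application turns a point that is close to a good solution into a good solution.

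**Lemma 4.** *Let $y\in X$ and $r>0$. Let $x_0$ be a start, possibly dependent on $\pi$, with $\mathbb E\|x_0-y\|^2\le r^2$. With $\lambda=0$, $\eta=r/\sqrt{nL}$ and all $\mu_k=1/r$, Algorithm 1 satisfies*
$$\mathbb EF(\bar w)-F(y)\le\frac{2r}L+\frac{9r}{\sqrt{nL}}+\delta.$$

*Proof.* Take $\gamma_i\in\partial f_i(\bar w)$ with mean $\bar\gamma$, and set $\xi_j=\gamma_{\pi(j)}-\bar\gamma$. Since $\sum_t(w_t-\bar w)=0$ and $\sum_j\xi_j=0$,
$$\sum_tf_{i_t}(w_t)\ge nL\,F(\bar w)+\sum_t\langle\gamma_{i_t},w_t-\bar w\rangle=nL\,F(\bar w)+\sum_t\langle\xi_{j(t)},w_t-y\rangle.$$
We have $A(M)\le n/(12r)$ and $\|\xi\|_{M^+}^2=r\sum_j\|\xi_j\|^2\le nr$. By (1) and Lemma 3,
$$nL\big(F(\bar w)-F(y)-\delta\big)\le\Big(\frac{\sqrt{nL}}{2r}+\frac n{12r}\Big)\|y-x_0\|^2+nr+8r\sqrt{nL}.$$
Take expectations and divide by $nL$. ∎

## 5 A single shuffle

To benefit from Lemma 4 we need a small $r$. We use the shuffle to approach the regularized optimum
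$$x_\lambda=\arg\min_{x\in X}\Big\{F(x)+\frac\lambda2\|x\|^2\Big\}.$$
This point does not depend on $\pi$, and $F(x_\lambda)\le\min_XF+\lambda/2$.

**Algorithm 2** (Single shuffle, $K\ge3$). Let $\lambda=n^{-1/4}K^{-3/4}$, and let $P$ be the largest power of two with $P\le K/3$. Set $x=0$.

1. For $L=1,2,4,\dots,P$, replace $x$ by the output of Algorithm 1 started at $x$, with $L$ passes, regularization $\lambda$, and
$$\eta=\frac{16}{\lambda nL},\qquad \mu_k=\frac{s_k}{2\eta H}.$$
2. Return the output of Algorithm 1 started at $x$, with $P$ passes and the parameters of Lemma 4 for
$$r^2=\frac1{P^4}+\frac{150+90H^2/P}{\lambda^2nP}. \tag{3}$$

This uses $3P-1\le K$ passes.

**Proof of Theorem 1.** There are three ranges of $K$.

If $K\ge n$, apply Lemma 4 with $x_0=0$, $r=1$, $L=K$ and $y$ a minimizer of $F$. The error is $O((nK)^{-1/2})$.

If $K<\max\{3,n^{1/9}\}$, then $n^{-1/3}=O(n^{-1/4}K^{-3/4})$. Here SGD on the first $\lceil n^{2/3}\rceil$ examples suffices, since its error is $O(n^{-1/3})$ (Appendix A).

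Otherwise, run Algorithm 2. We have $P>K/6$ and $\lambda^2nK=(n/K)^{1/2}$. Since $K\ge n^{1/9}$, we also have $H^2/P=O(1)$ and $K^{-4}\le(K/n)^{1/2}$. Hence $r=O((K/n)^{1/4})$. Lemma 5 below shows that $\mathbb E\|x-x_\lambda\|^2\le r^2$ after step 1. By Lemma 4 with $y=x_\lambda$, and because $P\le n$, the error is at most
$$\frac\lambda2+\frac{11r}P+\delta=O(n^{-1/4}K^{-3/4}).\qquad∎$$

**Lemma 5.** *After step 1 of Algorithm 2, $\mathbb E\|x-x_\lambda\|^2\le r^2$.*

*Proof.* By the optimality of $x_\lambda$, there are fixed $\gamma_i\in\partial f_i(x_\lambda)$ whose mean satisfies $\langle\bar\gamma+\lambda x_\lambda,w-x_\lambda\rangle\ge0$ for all $w\in X$. Set $\xi_j=\gamma_{\pi(j)}-\bar\gamma$. Adding (1) to the subgradient inequality for $\gamma_{i_t}$ gives $\langle g_t-\gamma_{i_t},w_t-x_\lambda\rangle\ge-\delta$. Since
$$q_t-\xi_{j(t)}=(g_t-\gamma_{i_t})+(\bar\gamma+\lambda x_\lambda)+\lambda(w_t-x_\lambda),$$
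we obtain
$$\langle q_t-\xi_{j(t)},w_t-x_\lambda\rangle\ge\lambda\|w_t-x_\lambda\|^2-\delta.$$

Consider the call with $L$ passes and start $x_0$. Our choice of $\mu_k$ gives $A(M)=1/(2\eta)$, and Lemma 2 gives $\mathbb E\|\xi\|_{M^+}^2\le4\eta nH^2$. Lemma 3 holds pathwise, so it applies even though $x_0$ and the iterates depend on $\pi$. With the convexity of the squared norm, it yields
$$\lambda nL\,\mathbb E\|\bar w-x_\lambda\|^2\le\frac{\mathbb E\|x_0-x_\lambda\|^2}\eta+4\eta nH^2+8\eta nL+\delta nL.$$
Substituting $\eta$ and using $\delta\lambda nL\le1$,
$$\mathbb E\|\bar w-x_\lambda\|^2\le\frac1{16}\mathbb E\|x_0-x_\lambda\|^2+\frac{129+64H^2/L}{\lambda^2nL}.$$
The initial squared distance is at most $1$, and it is multiplied by $16^{-\log_2P-1}\le P^{-4}$. The additive term of the call with $L=P/2^e$ is multiplied by $16^{-e}$. These terms sum to at most
$$\frac{129\sum_{e\ge0}8^{-e}+(64H^2/P)\sum_{e\ge0}4^{-e}}{\lambda^2nP}\le\frac{150+90H^2/P}{\lambda^2nP}.\qquad∎$$

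**Remark 1** [Choice of $M$]. Large eigenvalues increase $A(M)$, and small ones increase $\operatorname{tr}M^+$. By the Cauchy–Schwarz inequality, the product of these two quantities is smallest when $\mu_k\propto s_k$, that is, when $M$ is a multiple of the square root of the cycle Laplacian. The product is then $nH^2$. For equal eigenvalues, or for the Laplacian itself, it is of order $n^2$.

## 6 Lower bounds

In our hard instances, each subgradient that points toward the optimum also carries a large irrelevant component. The objective penalizes this component. Removing it requires many alternations between two groups of functions, and a repeated order allows only two alternations per pass.

### 6.1 Span runs

A *polyhedral instance* on $\mathbb R^N$ has finitely many affine *pieces* $p$, with slopes $\|g_p\|\le3$. Each $f_i$ is the maximum of the pieces that it owns. A piece of $f_i$ is *active* at $z$ if it attains this maximum. Let $\mathbb B$ be the unit ball of $\mathbb R^N$.

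A *span run* for an order $\pi$ is a sequence $p_1,\dots,p_T$ of *returned* pieces in which $p_t$ is a piece of $f_{i_t}$ that is active at some point of $\mathbb B\cap V_{t-1}$. Here $V_t=\operatorname{span}(g_{p_1},\dots,g_{p_t})$. The run has *gap* $\Delta$ if
$$F(z)\ge\min_{\mathbb B}F+\Delta\qquad\text{for all }z\in\mathbb B\cap V_T.$$
A *tie-breaking rule* is given $i_1,\dots,i_t$ and a point of $\mathbb B\cap V_{t-1}$, and selects a piece of $f_{i_t}$ that is active at that point.

**Lemma 6.** *Fix a polyhedral instance and $\Delta>0$.*

(a) *Suppose that every span run, for every order, has gap $\Delta$. Then every algorithm has error at least $\Delta/12$ on some instance with an exact oracle.*

(b) *Suppose that this holds for the runs generated by one tie-breaking rule. Then the same conclusion holds with a $\delta$-adaptive oracle, for every $\delta>0$.*

The proof is in Appendix B. As an example, let every $f_i$ be $\max_{r\le T+1}z_r$. Every span run leaves one coordinate untouched, so it has gap $(T+1)^{-1/2}$. This gives the classical term $(nK)^{-1/2}$ in Theorems 2 and 3.

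### 6.2 Traps

Fix $\varepsilon>0$. A *trap* is a block of $3K+1$ orthonormal basis vectors $e_1,\dots,e_{3K+1}$, together with a coloring of some of the indices in $[n]$ by $0$ and $1$. Different traps use orthogonal blocks.

- The *bait* of the trap is the unit vector $\varphi=K^{-1/2}(e_1+\dots+e_K)$.
- Its *links* are the vectors $e_r-e_{r+1}$ for $1\le r\le3K$. Link $r$ belongs to the indices of color $r\bmod2$.
- The trap is *aligned* if, in the order $\pi$, all indices of color $0$ precede all indices of color $1$.

Both of our instances have three kinds of pieces.

- Every $f_i$ owns the constant piece $-\varepsilon$.
- For every nonempty set $S$ of links belonging to $i$, taken from any traps, and every choice of signs, $f_i$ owns the *penalty piece*
$$z\mapsto\frac1{\sqrt{2|S|}}\sum_{\ell\in S}\pm\langle\ell,z\rangle-2\varepsilon.$$
The links belonging to $i$ are mutually orthogonal, so this slope has norm $1$.
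- The *main pieces* are specified later. Within each trap, the slope of a main piece is a multiple of the bait.

**Lemma 7.** *Every span run has the following properties.*

(i) *Until a main piece with a nonzero component in a trap is returned, all returned slopes vanish on that trap.*

(ii) *Write $z\in V_T$ as a combination of returned slopes, and let $\beta_\tau$ be the multiple of the bait of trap $\tau$ that the main pieces contribute. Let $\mathcal T$ be a family of aligned traps, each with at least $h$ indices of each color. Suppose that every index is colored in at most $D$ traps of $\mathcal T$. Then*
$$F(z)\ge\frac h{6nK\sqrt D}\sum_{\tau\in\mathcal T}|\beta_\tau|-2\varepsilon.$$

*Proof.* A penalty piece that is active at a point has a positive linear part there, because of the constant piece. Hence none of its links is orthogonal to that point, since dropping such a link would increase the value. Part (i) follows by induction on time.

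For (ii), fix an aligned trap. At any time, let $R\ge K$ be the smallest number such that all slopes returned so far vanish on the coordinates of the trap beyond $R$. Initially $R=K$, and main pieces do not change it. By the previous paragraph, the next penalty piece uses only links $r\le R$. So $R$ grows by at most one per step, and only at an index of color $R\bmod2$. Successive increases therefore alternate in color. Alignment allows at most two of them per pass, so $R\le3K$ at the end.

Thus the last coordinate of $z$ in the trap is zero. The coordinates of each link sum to zero, so those of $z$ in the trap sum to $\sqrt K\beta_\tau$. One of them has magnitude at least $|\beta_\tau|/(3\sqrt K)$, and hence
$$\sum_{\text{links }\ell\text{ of }\tau}|\langle\ell,z\rangle|\ge\frac{|\beta_\tau|}{3\sqrt K}.$$
Let $S_i$ be the set of links in $\mathcal T$ that belong to $i$. Then $|S_i|\le2KD$, so
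$$f_i(z)\ge\frac1{2\sqrt{KD}}\sum_{\ell\in S_i}|\langle\ell,z\rangle|-2\varepsilon.$$
If $S_i$ is empty, this follows from the constant piece. Each link of $\mathcal T$ lies in at least $h$ of the sets $S_i$, and averaging over $i$ proves (ii). ∎

Below, $u$ is a unit vector orthogonal to all traps, and $z_v$ denotes $\langle z,v\rangle$.

### 6.3 Adaptive oracles

**Proof of Theorem 3.** Let
$$\varepsilon=\tfrac1{15}\min\{T^{-1/3},\,n^{-1/4}K^{-3/4}\},\qquad h=\Big\lfloor\frac1{72\varepsilon^2}\Big\rfloor\ge\frac1{144\varepsilon^2}.$$
Create a trap $(\chi,t)$ for every partial coloring $\chi$ and every $t\in[T+1]$. Each trap has a main piece $z\mapsto\langle\varepsilon u+\varphi_{\chi,t},z\rangle$, owned by all functions. Then $F(-u)=-\varepsilon$.

At step $t$, the tie-breaking rule *designates* the main piece of the trap $(\chi_t,t)$, where $\chi_t$ is defined as follows.

1. If $t\le2h$, no index is colored.
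2. If $2h<t\le n$, the $2h$ most recent indices are colored, the earlier $h$ by $0$ and the later $h$ by $1$.
3. If $t>\max\{n,2h\}$, the first $\lfloor n/2\rfloor$ indices in the order $\pi$ get color $0$, and the others get color $1$.

These colorings use only indices already seen, and the designated traps are aligned. The rule returns the designated piece if it is active, and any active piece otherwise.

By Lemma 7(i), all main pieces not yet returned have the same value $\varepsilon z_u$ on the current span. By induction, a main piece is therefore first returned only at the step where it is designated. In particular, the pieces with $t=T+1$ are never returned, so $F(z)\ge\varepsilon z_u$ on $V_T$.

Suppose that $z\in\mathbb B\cap V_T$ has $F(z)<-\varepsilon/2$. Write $z$ as a combination of returned slopes, and let $c_t$ be the coefficient of the piece designated at step $t$, with $c_t=0$ if it was not returned. Then $\varepsilon\sum_tc_t=z_u<-1/2$, so $\sum_t|c_t|>1/(2\varepsilon)$.

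The links of the traps in group 1 belong to no function, so there $c_t=\langle\varphi_{\chi_t,t},z\rangle$. This group contributes at most $\sqrt{2h}\le1/(6\varepsilon)$ to $\sum_t|c_t|$. Hence group 2 or group 3 contributes at least $1/(6\varepsilon)$.

If group 2 does, Lemma 7(ii) with $D=2h$ gives
$$F(z)\ge\frac{\sqrt h}{36\sqrt2\,\varepsilon T}-2\varepsilon\ge\frac1{432\sqrt2\,\varepsilon^2T}-2\varepsilon>0,$$
because $\varepsilon^3T\le15^{-3}$. If group 3 does, its color classes have size at least $n/3$, and Lemma 7(ii) with $D=T$ gives
$$F(z)\ge\frac1{108\,\varepsilon K\sqrt T}-2\varepsilon>0,$$
because $\varepsilon^2K\sqrt T\le1/225$.

Both cases contradict $F(z)<-\varepsilon/2$. Every run of the rule thus has gap $\varepsilon/2$, and Lemma 6(b) completes the proof. ∎

**Remark 2** [Exact subgradients]. If the queries and output of an algorithm lie in the span of the earlier slopes, the rule above serves directly as the oracle. For such algorithms, Theorem 3 holds with exact subgradients and history-dependent tie-breaking.

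### 6.4 Exact oracles

An exact oracle sees only the current index and query, so it must learn the order from the query itself. We arrange that making progress forces the algorithm to encode a long subsequence of the index stream in its queries.

**Proof of Theorem 2.** Let
$$h=\lceil2n^{3/4}K^{1/4}\rceil,\qquad m=4Kh,\qquad\varepsilon=\frac1{4\sqrt m}=\Theta(n^{-3/8}K^{-5/8}).$$
The main pieces are indexed by *records*, defined recursively. A record $p$ consists of:

- a parent, which is another record or the symbol $\bot$;
- an owner in $[n]$;
- a depth $k(p)\in[\,|p|\,]$;
- a sign $\sigma(p)\in\{\pm1\}$ and a serial number in $[T+1]$.

Here the length $|p|$ is one more than the length of the parent, with $|\bot|=0$. We include all records of length at most $T+1$. The *history* of $p$ is the history of its parent followed by its owner, and the history of $\bot$ is empty.

A record with $|p|\ge m$ has $2K$ traps. To color them, cut the first $m$ letters of its history into $2K$ consecutive windows of length $2h$. If window $w$ has distinct letters, trap $(p,w)$ colors its first $h$ letters by $0$ and its last $h$ letters by $1$. Otherwise the trap colors nothing.

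Take further orthonormal vectors $a_1,\dots,a_{T+1}$ and $b_p$, one for each record, and set $b_\bot=0$. The piece of $p$ belongs to its owner and has slope
$$g_p=\varepsilon u+a_{k(p)}+b_p+\sigma(p)\,b_{\operatorname{parent}(p)}+\frac1{\sqrt{2K}}\sum_{w=1}^{2K}\varphi_{p,w}.$$
The last sum is omitted if $|p|<m$. The constant term is $\varepsilon/4$ if the parent is $\bot$, and $0$ otherwise. Thus $\|g_p\|\le3$ and $F(-u)=-3\varepsilon/4$.

Consider any span run. By Lemma 8 below, the history of a returned record is a subsequence of $i_1,\dots,i_T$. This has two consequences.

First, no record of length $T+1$ is returned. Each function owns such records of depth $T+1$ with either sign. By Lemma 7(i), one of them has value at least $\varepsilon z_u$ at any given $z\in V_T$. Hence $F(z)\ge\varepsilon z_u$ on $V_T$.

Second, such a subsequence changes pass at most $K-1$ times. A returned record of length at least $m$ therefore has at least $K$ windows that each lie within one pass. These give $K$ aligned traps with $h$ indices of each color.

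Suppose that $z\in\mathbb B\cap V_T$ has $F(z)<-\varepsilon/2$. Write $z$ as a combination of the slopes of distinct returned pieces, with coefficient $c_p$ on record $p$. Then
$$\sum_pc_p=\frac{z_u}\varepsilon<-2\sqrt m,\qquad \sum_{p:\,k(p)\le m}c_p=\sum_{k\le\min\{m,T+1\}}z_{a_k}\ge-\sqrt m.$$
So $\sum_{k(p)>m}|c_p|>\sqrt m$. Each record in this sum has length greater than $m$. Put $K$ of its aligned traps into $\mathcal T$. Then $|\mathcal T|\le TK$ and $\sum_{\tau\in\mathcal T}|\beta_\tau|>\sqrt{Km/2}$. Lemma 7(ii) with $D=TK$ gives
$$F(z)\ge\frac{h\sqrt{Km/2}}{6nK\sqrt{TK}}-2\varepsilon=\frac{(h/n)^{3/2}}{3\sqrt2\,K}-\frac1{4\sqrt{Kh}}>0,$$
because $h^2\ge4n^{3/2}K^{1/2}$. This is a contradiction. Every span run thus has gap $\varepsilon/4$, and Lemma 6(a) completes the proof. ∎

**Lemma 8.** *In every span run, the parent of a returned record is $\bot$ or was returned at an earlier step.*

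*Proof.* Consider a first violation. A record $p$, with owner $i$ and depth $k$, is active at some $z\in V_{t-1}$, and its parent $p'\ne\bot$ has not been returned.

Call a record *new* if it was not returned before step $t$. There was no earlier violation, so the children of a new record are new. Hence $z$ vanishes on the vector $b$ of every new record. By Lemma 7(i), it also vanishes on the traps of that record. Both $p$ and $p'$ are new, so the value of $p$ at $z$ is $\varepsilon z_u+z_{a_k}$.

Write $z$ as a combination of the slopes of distinct returned pieces. We find a new record with owner $i$ and a strictly larger value. A suitable serial number always makes a record new, since fewer than $T+1$ pieces have been returned.

If no record has a nonzero coefficient, then $z$ vanishes on all the vectors $a_{k'}$. A new record with parent $\bot$ has value $\varepsilon z_u+\varepsilon/4$, which is larger.

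Otherwise, let $v$ be a longest record with coefficient $c_v\ne0$. Then $|v|<t$, $z_{b_v}=c_v$, and $z_{a_{k'}}=0$ for all $k'>|v|$. Take a new record with parent $v$, depth $\min\{k,|v|+1\}$, and the sign of $c_v$. Its value is $\varepsilon z_u+z_{a_k}+|c_v|$, which is again larger.

In both cases $p$ is not active, a contradiction. ∎

## A Part of one pass

We use the regret decomposition of Shamir [15], with the trivial bound on its bias term. Let $m=\lceil n^{2/3}\rceil\le n$, and let $x^*$ minimize $F$ on $X$. Run $m$ steps of projected SGD from $0$ with step size $m^{-1/2}$. The usual telescoping argument and (1) give
$$\sum_{t\le m}\big(f_{i_t}(w_t)-f_{i_t}(x^*)\big)\le\sqrt m+m\delta.$$
The point $w_t$ is determined by the first $t-1$ steps. Given those steps, the law of $i_t$ is at total variation distance $(t-1)/n$ from uniform. Since $|f_i(w_t)-f_i(x^*)|\le2$,
$$\mathbb E[F(w_t)-F(x^*)]\le\mathbb E[f_{i_t}(w_t)-f_{i_t}(x^*)]+\frac{4(t-1)}n.$$
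By convexity, the average iterate has error at most $m^{-1/2}+2m/n+\delta=O(n^{-1/3})$.

## B Proof of Lemma 6

Let $U:\mathbb R^N\to\mathbb R^d$ be a uniformly random linear isometry. Consider the $1$-Lipschitz functions $x\mapsto f_i(U^\top x)/3$ on the unit ball of $\mathbb R^d$. Their average has minimum $\frac13\min_{\mathbb B}F$. The oracle will always answer with $x\mapsto p(U^\top x)/3$ for some piece $p$. Fix $0<\rho\le\Delta/6$, to be restricted further below.

Fix the coins of the algorithm, an order, and any sequence of pieces $p_1,\dots,p_t$ with $0\le t\le T$. Let $x$ be the next query or the output after these answers. If the algorithm is undefined on this transcript, take $x=0$. The point $x$ depends on $U$ only through its restriction to $V_t$. Given that restriction, $U$ maps $V_t^\perp$ by a uniformly random isometry into $(UV_t)^\perp$. Hence
$$\mathbb E\operatorname{dist}(U^\top x,V_t)^2\le\frac N{d-N}.$$
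The number of orders and sequences is finite and does not depend on $d$. For large $d$, Markov's inequality and a union bound show that, with probability at least $1/2$,
$$\operatorname{dist}(U^\top x,V_t)\le\rho\quad\text{simultaneously for all orders and sequences.} \tag{4}$$
By averaging, we can fix $U$ so that (4) holds with probability at least $1/2$ over the coins.

For (a), the oracle returns the first piece, in a fixed list, that is active at $U^\top x$. This is an exact oracle. The set of points of $\mathbb B$ where a given piece of a given function is active is compact. If this set misses a subspace spanned by slopes, it has positive distance from that subspace. There are finitely many such distances, so we may take $\rho$ smaller than all of them. Under (4), each returned piece is then active somewhere on $\mathbb B\cap V_{t-1}$, and the answers form a span run.

For (b), take $\rho\le\delta/2$. At step $t$, let $z$ be the orthogonal projection of $U^\top w_t$ onto $V_{t-1}$. If $\|z-U^\top w_t\|\le\rho$, the oracle returns the piece that the rule selects at $z$. After scaling by $1/3$, this piece is within $2\rho\le\delta$ of the function at $w_t$. Otherwise the oracle returns a piece active at $U^\top w_t$. This oracle is $\delta$-adaptive, and under (4) its answers form a run of the rule.

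In both cases, (4) places $U^\top\hat x$ within $\rho$ of a point of $\mathbb B\cap V_T$. The suboptimality of $\hat x$ is then at least $(\Delta-3\rho)/3\ge\Delta/6$. This happens with probability at least $1/2$, so the error is at least $\Delta/12$. ∎
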